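# The Simplex Method is Strongly Polynomial, and the Policy-Iteration Method is Not, When Only the Optimal Policy Has a Fixed Discount Rate

Claude

*Autonomous unpublished manuscript*

The simplex method with Dantzig's pivoting rule and Howard's policy-iteration method are both strongly polynomial for the Markov decision problem (MDP) with a fixed discount rate (Ye 2011). We ask what happens if the fixed rate $\gamma<1$ is required only of the actions of *one optimal policy*, while the other actions may be undiscounted. We prove that the simplex method remains strongly polynomial: with $m$ states and $n$ actions, it takes $O\big(\frac{m^2n}{1-\gamma}\log\frac{2}{1-\gamma}\big)$ iterations. More generally, $1/(1-\gamma)$ can be replaced by the expected lifetime of one optimal policy. In contrast, for every fixed $\gamma\in(0,1)$ the policy-iteration method can take $2^{\Omega(m)}$ iterations, even with a unique optimal policy and at most four actions per state. It becomes strongly polynomial again if it ignores improvements smaller than $2^{-m}$ times the largest one. The upper bounds extend to optimal policies of bounded spectral radius and to turn-based stochastic games.

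*Key words:* Simplex Method, Policy-Iteration Method, Markov Decision Problem, Transient Policy, Strongly Polynomial Time

---

## 1. Introduction

Consider an MDP with states $1,\dots,m$, whose $n$ actions are partitioned into nonempty sets $\mathcal A_1,\dots,\mathcal A_m$. Action $j\in\mathcal A_i$ is available in state $i$. It has a cost $c_j$ and a transition vector $\mathbf p_j\ge\mathbf 0$ with
$$\gamma_j:=\mathbf e^T\mathbf p_j\le1,$$
where $\mathbf e$ is the all-ones vector. We call $\gamma_j$ the *discount rate* of the action. Equivalently, the process stops with probability $1-\gamma_j$ when $j$ is taken. The model includes discounted MDPs, where all rates equal the same $\gamma<1$, and stochastic shortest path problems, where many rates equal one.

Let $P=(\mathbf p_1,\dots,\mathbf p_n)$. Let $E_{ij}$ be $1$ if $j\in\mathcal A_i$ and $0$ otherwise, and put $A=E-P$. Minimizing the expected total cost is the linear program (LP)
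$$\text{minimize }\ \mathbf c^T\mathbf x\quad\text{subject to }\ A\mathbf x=\mathbf e,\ \ \mathbf x\ge\mathbf 0,\tag{1}$$
whose dual is
$$\text{maximize }\ \mathbf e^T\mathbf y\quad\text{subject to }\ \mathbf s=\mathbf c-A^T\mathbf y\ge\mathbf 0.\tag{2}$$
We assume throughout that (1) has an optimal solution. This is automatic if every $\gamma_j<1$.

A *policy* $\pi$ selects an action $\pi_i\in\mathcal A_i$ in each state, and its columns form the matrix $A_\pi=I-P_\pi$. It is *transient* if $P_\pi$ has spectral radius less than one. In that case
$$N_\pi:=(A_\pi^T)^{-1}=I+P_\pi^T+(P_\pi^T)^2+\cdots\ \ge 0,$$
and the $(i,i')$ entry of $N_\pi$ is the expected number of visits to $i'$ when the process starts in $i$. The *lifetime* of $\pi$ is $\|N_\pi\mathbf e\|_\infty$.

We fix one optimal policy $\pi^*$ and a number $T$ with
$$\|N_{\pi^*}\mathbf e\|_\infty\le T.$$
If the actions of $\pi^*$ have rates at most $\gamma$, we may take $T=1/(1-\gamma)$. Other policies may have arbitrarily long lifetimes or fail to be transient. Our question is whether such policies can slow down the classic methods when $T$ is small.

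## 2. Literature and Complexity

Ye [19] proved that the simplex method of Dantzig [3] and the policy-iteration method of Howard [10] are strongly polynomial when all actions have a fixed rate. Hansen, Miltersen and Zwick [9] improved the policy-iteration bound and extended it to games, and Scherrer [16] improved both bounds.

The fixed rate has since been replaced by other parameters. Denardo [4] and Feinberg and Huang [7] use the longest lifetime of any policy. Akian and Gaubert [1] use the largest spectral radius of any policy. Scherrer [16] uses transience and recurrence times that are uniform over policies. Kitahara and Mizuno [12] use the range of the positive entries of all basic feasible solutions of an LP. Each of these hypotheses concerns *all* policies. So does that of Post and Ye [14], who proved the simplex method strongly polynomial when all transitions are deterministic.

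Without any hypothesis, both methods are exponential; see Fearnley [5] and Fearnley and Savani [6]. Zhong and Ye [20] recently showed that policy iteration is exponential even on deterministic MDPs, which separates the two methods on that class. Qiao, Xu, Wang and Yao [15] restored strong polynomiality there by rejecting switches that create certain cycles. The examples of [20] do not answer our question: they have polynomial bit-size, so by Lemma 4.1 below their $T$ cannot be polynomially bounded.

The argument of [19] has two parts. The first shows that the optimality gap shrinks geometrically, and needs only the lifetime of $\pi^*$. The second shows that a large reduction of the gap eliminates an action, and needs the lifetime of the *current* policy. In this paper we show that Dantzig's rule itself supplies what the second part needs, and that Howard's rule does not. With $H=1/(1-\gamma)$, the iteration bounds are as follows.

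| Actions with rate at most $\gamma$ | Simplex | Policy-Iteration |
|---|---|---|
| All actions [16] | $O(mnH\log 2H)$ | $O(nH\log 2H)$ |
| One optimal policy (this paper) | $O(m^2nH\log 2H)$ | $2^{\Omega(m)}$ in the worst case |

To our knowledge, this is the first bound for Dantzig's rule on MDPs that depends only on $m$, $n$ and the lifetime of a single policy. The lower bound shows that, on this class, policy iteration is polynomial but not strongly polynomial.

## 3. Preliminaries and Formulations

### 3.1 MDP Properties

The following fact is standard; see Veinott [18].

**Lemma 3.1** *The feasible bases of (1) are exactly the transient policies, and every basic variable is at least one.*

*Proof.* The positive entries in row $i$ of $A$ lie in $\mathcal A_i$. So a feasible basis meets every $\mathcal A_i$ and is a policy $\pi$. Its solution satisfies $\mathbf x_\pi=\mathbf e+P_\pi\mathbf x_\pi\ge\mathbf e$. Thus $P_\pi\mathbf x_\pi<\mathbf x_\pi$ with $\mathbf x_\pi>\mathbf 0$, and $\pi$ is transient. Conversely, a transient policy has $A_\pi^{-1}\mathbf e\ge\mathbf e$. □

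For a transient policy $\pi$, define the *values*, the *reduced costs* and the *gains* by
$$\mathbf y^\pi=N_\pi\mathbf c_\pi,\qquad \bar{\mathbf c}^\pi=\mathbf c-A^T\mathbf y^\pi,\qquad \Delta_i=-\min_{j\in\mathcal A_i}\bar c^\pi_j,\qquad \Delta=\max_i\Delta_i .$$
Any two transient policies satisfy
$$A_{\pi'}^T(\mathbf y^\pi-\mathbf y^{\pi'})=-\bar{\mathbf c}^{\,\pi}_{\pi'}.\tag{3}$$
Let $\mathbf y^*$ and $\mathbf s^*$ be the values and reduced costs of $\pi^*$. Since (1) is nondegenerate, $\mathbf s^*\ge\mathbf 0$.

**Lemma 3.2** *Let $\pi$ be transient, $\mathbf g=\mathbf y^\pi-\mathbf y^*$ and $G=\|\mathbf g\|_\infty$. Then:*

(i) $A_\pi^T\mathbf g=\mathbf s^*_\pi$ *and* $\mathbf g\ge\mathbf s^*_\pi\ge\mathbf 0$. *The policy $\pi$ is optimal if and only if $G=0$.*

(ii) $G/T\le\Delta\le G$.

*Proof.* Identity (3) for the pair $(\pi^*,\pi)$ gives $\mathbf g=N_\pi\mathbf s^*_\pi\ge\mathbf s^*_\pi$. The objective gap of $\pi$ is $\mathbf e^T\mathbf g$, so (i) follows. For the pair $(\pi,\pi^*)$, the identity gives $\mathbf g=N_{\pi^*}(-\bar{\mathbf c}^{\,\pi}_{\pi^*})\le\Delta T\mathbf e$. Finally, for $j\in\mathcal A_i$ we have $-\bar c^\pi_j=g_i-s^*_j-\mathbf p_j^T\mathbf g\le G$. □

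### 3.2 The Simplex and Policy-Iteration Methods

To *switch* state $i$ is to replace $\pi_i$ by an action of $\mathcal A_i$ with reduced cost $-\Delta_i$. Given $0\le\alpha\le1$, call state $i$ *eligible* if $\Delta_i>0$ and $\Delta_i\ge\alpha\Delta$. An *$\alpha$-step* switches a set of eligible states, at least one of which has $\Delta_i=\Delta$.

**The simplex method** switches a single state with $\Delta_i=\Delta$. Its iterations are $1$-steps.

**The policy-iteration method with threshold $\alpha$** switches all eligible states. Howard's method is the case $\alpha=0$.

All methods start from a transient policy, break ties arbitrarily, and stop when $\Delta=0$.

**Lemma 3.3** *An $\alpha$-step from a transient policy $\pi$ gives a transient policy $\pi^+$, and $\mathbf y^\pi-\mathbf y^{\pi^+}\ge-\bar{\mathbf c}^{\,\pi}_{\pi^+}\ge\mathbf 0$.*

*Proof.* Suppose $\pi^+$ is not transient. The Perron–Frobenius theorem gives a nonzero $\mathbf z\ge\mathbf 0$, supported on $\pi^+$, with $A\mathbf z=\mathbf 0$. As $A_\pi$ is nonsingular, $\mathbf z$ is positive on a new action. Then $\mathbf c^T\mathbf z=(\bar{\mathbf c}^\pi)^T\mathbf z<0$, so (1) is unbounded, a contradiction. The inequalities follow from (3) and $N_{\pi^+}\ge I$. □

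## 4. Strong Polynomiality

Let $\pi^0,\pi^1,\dots$ be generated by $\alpha$-steps. A superscript $t$ denotes a quantity at $\pi^t$. By Lemma 3.3, $\mathbf g^t$ is nonincreasing in $t$.

Part (i) of the first lemma is the contraction argument of [19]. Part (ii) uses a weighted norm, as in Tseng [17].

**Lemma 4.1** (i) *Every sequence of $\alpha$-steps satisfies*
$$G^{t+d}\le m\Big(1-\frac1{mT}\Big)^dG^t.$$
(ii) *Policy iteration with threshold $0\le\alpha\le1/(2T)$ satisfies*
$$G^{t+d}\le T\Big(1-\frac1{2T}\Big)^dG^t.$$

*Proof.* By Lemmas 3.2 and 3.3, a step reduces $\mathbf e^T\mathbf g$ by at least $\Delta\ge\mathbf e^T\mathbf g/(mT)$. Since $G\le\mathbf e^T\mathbf g\le mG$, part (i) follows.

For (ii), note that $\Delta_i\ge g_i-\mathbf p_{\pi^*_i}^T\mathbf g$. A switched state has $g_i^+\le g_i-\Delta_i$. Any other state has $g_i^+\le g_i$ and $\Delta_i\le\alpha G$. Hence
$$\mathbf g^+\le P_{\pi^*}^T\mathbf g+\alpha G\mathbf e .$$
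Let $\boldsymbol\tau=N_{\pi^*}\mathbf e$, so that $\mathbf e\le\boldsymbol\tau\le T\mathbf e$ and $P_{\pi^*}^T\boldsymbol\tau=\boldsymbol\tau-\mathbf e$. If $\mathbf g\le\lambda\boldsymbol\tau$, then $\alpha G\le\lambda/2$, and
$$\mathbf g^+\le\lambda\Big(\boldsymbol\tau-\frac{\mathbf e}2\Big)\le\Big(1-\frac1{2T}\Big)\lambda\boldsymbol\tau.$$
Start with $\lambda=G^t$ and apply this $d$ times. □

For rational data, every nonzero $G$ has polynomial bit-size. Thus Howard's method runs in time polynomial in $T$ and the bit-size of the input.

For the rest of this section let $\alpha>0$, and put
$$K=T/\alpha,\qquad M=(1+K)^m.$$
Let $S_t$ be the set of states switched at least once on the way from $\pi^0$ to $\pi^t$, and let $\mathbf e_{S_t}$ be its indicator vector. The key lemma bounds the time that the current policy spends in these states, whatever the transition probabilities are.

**Lemma 4.2** *For every $t$, we have $N_{\pi^t}\mathbf e_{S_t}\le(M-1)\mathbf e$.*

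*Proof.* Write $S_t=\{i_1,\dots,i_d\}$, where $i_l$ was last switched in the step leaving $\pi^{t_l}$, and $t_1\le\dots\le t_d<t$. Define
$$\mathbf h^l=\frac{\mathbf y^{t_l}-\mathbf y^t}{G^{t_l}},\qquad \mathbf r^l=A_{\pi^t}^T\mathbf h^l=-\frac{\bar{\mathbf c}^{\,t_l}_{\pi^t}}{G^{t_l}},$$
where the last equality is (3). Since $\mathbf y^*\le\mathbf y^t\le\mathbf y^{t_l}$, we have $\mathbf 0\le\mathbf h^l\le\mathbf e$. The entries of $\mathbf r^l$ satisfy three estimates.

(a) If $i\notin S_t$, or $i=i_{l'}$ with $t_{l'}<t_l$, then the action $\pi^t_i$ belongs to $\pi^{t_l}$. Hence $r^l_i=0$.

(b) If $i=i_{l'}$ with $t_{l'}=t_l$, then $\pi^t_i$ entered in the step leaving $\pi^{t_l}$. Hence $r^l_i\ge\alpha\Delta^{t_l}/G^{t_l}\ge1/K$ by Lemma 3.2(ii).

(c) For every $i$, we have $r^l_i=h^l_i-\mathbf p_{\pi^t_i}^T\mathbf h^l\ge-1$.

Now let $\mathbf h=\sum_{l=1}^dK(1+K)^{l-1}\mathbf h^l$. By (a), $A_{\pi^t}^T\mathbf h$ vanishes outside $S_t$. At the state $i_l$, the terms with index greater than $l$ are nonnegative by (a) and (b). Applying (b) to term $l$ and (c) to the earlier terms gives
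$$(A_{\pi^t}^T\mathbf h)_{i_l}\ \ge\ (1+K)^{l-1}-\sum_{l'<l}K(1+K)^{l'-1}=1.$$
Thus $A_{\pi^t}^T\mathbf h\ge\mathbf e_{S_t}$. Multiplying by $N_{\pi^t}\ge0$, we obtain
$$N_{\pi^t}\mathbf e_{S_t}\le\mathbf h\le\big((1+K)^d-1\big)\mathbf e.\qquad\square$$

The bound is exponential in $m$, but only its logarithm will enter the iteration count.

Lemma 4.2 says nothing about the states that have never been switched, where the process may stay arbitrarily long. We treat them separately. For a set $S$ of states, define $\mathbf v$ by
$$v_i=0\quad(i\in S),\qquad v_i=s^*_{\pi^0_i}+\mathbf p_{\pi^0_i}^T\mathbf v\quad(i\notin S).\tag{4}$$
Since $\pi^0$ is transient, this system has a unique solution, and it is nonnegative. Put $V(S)=\|\mathbf v\|_\infty$ and $\sigma_t=\max_{j\in\pi^t}s^*_j$.

**Lemma 4.3** *For every $t$, we have $V(S_t)\le G^t\le M\big(\sigma_t+V(S_t)\big)$.*

*Proof.* Take $S=S_t$ in (4), and consider $A_{\pi^t}^T(\mathbf g^t-\mathbf v)$. Outside $S_t$ the policies $\pi^t$ and $\pi^0$ agree, so these entries vanish by Lemma 3.2(i) and (4). At $i\in S_t$, with $j=\pi^t_i$, the entry is $s^*_j+\mathbf p_j^T\mathbf v$. This lies between $0$ and $\sigma_t+V(S_t)$. Lemma 4.2 now gives
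$$\mathbf 0\le\mathbf g^t-\mathbf v\le(M-1)\big(\sigma_t+V(S_t)\big)\mathbf e,$$
which implies both inequalities. □

These lemmas give a substitute for the action-elimination theorem of [19].

**Theorem 4.1** *Suppose $t'>t$ and $G^{t'}<G^t/(2M)$. Then $S_{t'}\ne S_t$, or some action of $\pi^t\setminus\pi^*$ belongs to none of the policies $\pi^{t'},\pi^{t'+1},\dots$.*

*Proof.* By Lemma 4.3, $G^{t'}<\max\{\sigma_t,V(S_t)\}$. If $G^{t'}<V(S_t)$, then $V(S_{t'})\le G^{t'}<V(S_t)$, so the two sets differ. Otherwise some $j\in\pi^t$ has $s^*_j>G^{t'}$. This action is not in $\pi^*$, and by Lemma 3.2(i) it is in no transient policy with $G\le G^{t'}$. □

Suppose that every $D$ consecutive steps reduce $G$ by a factor greater than $2M$, and divide the run into blocks of $D$ steps. Each complete block switches a state for the first time or permanently removes a new action outside $\pi^*$. The first event can occur at most $m$ times and the second at most $n-m$ times. After $n$ complete blocks, all actions outside $\pi^*$ would therefore have been removed. So the run has at most $nD$ steps.

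By Lemma 4.1(i) and $2m\le2^m$, we may take $D=\lceil m^2T\log(2+2K)\rceil$. Every sequence of $\alpha$-steps thus has length at most
$$n\left\lceil m^2T\log(2+2T/\alpha)\right\rceil.\tag{5}$$
Setting $\alpha=1$ gives our first main result.

**Theorem 4.2** *If one optimal policy has lifetime at most $T$, the simplex method with Dantzig's rule terminates from any feasible basis in at most $n\lceil m^2T\log(2+2T)\rceil$ iterations. In particular, if the actions of one optimal policy have rates at most a fixed $\gamma<1$, the method is strongly polynomial and takes at most*
$$n\left\lceil\frac{m^2}{1-\gamma}\log\frac4{1-\gamma}\right\rceil$$
*iterations.*

As usual, a simplex iteration costs $O(mn)$ arithmetic operations. For policy iteration we obtain the following.

**Corollary 4.1** *Policy iteration with threshold $\alpha>0$ obeys the bound (5). In particular, it is strongly polynomial for $\alpha=2^{-m}$ and fixed $T$. If $\alpha\le1/(2T)$, it takes $O(mnT\log(T/\alpha))$ iterations.*

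*Proof.* Only the last claim remains. By Lemma 4.1(ii), we may take $D=\lceil2T\log(2TM)\rceil$. □

## 5. An Exponential Lower Bound for the Policy-Iteration Method

We now show that the threshold cannot be dropped. Fix $\gamma\in(0,1)$ and $k\ge1$, and put
$$\theta=\gamma/6,\qquad\Lambda=1/\theta-2>4,\qquad\rho_i=\theta^{3\cdot2^i}\quad(0\le i<k).$$

Our MDP consists of three loops and a binary counter. The loops take turns holding the largest value, and this rotation is the clock of the counter. The counter in turn sets the lifetime of the next loop, so that its value is about $\theta$ times that of the previous one.

Several devices are borrowed. Hiding a large improvement behind a small reduced cost, by means of a near-certain return, is due to Fearnley [5], following Friedmann [8]. Clocked circuits inside MDPs appear in [6]. Doubly exponential coefficients were used against interior-point methods by Allamigeon et al. [2] and, for MDPs, by Kaul and Végh [11], who also route the remaining probability back to a single state.

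### 5.1 The Construction

Indices $r,h\in\{0,1,2\}$ are added modulo $3$. We write $[u]$ for the unit vector of a state $u$. There are three *head* states $a_0,a_1,a_2$, and we put
$$\mathbf f=\theta\big([a_0]+[a_1]+[a_2]\big).$$

**The counter.** For $0\le q<2^k$ and $0\le i<k$, let $X_i(q)$ be the $i$th binary digit of $q$. Let $C_i=X_0\wedge\dots\wedge X_{i-1}$, with $C_0$ true. We use $11k$ states called *gates*, arranged in three layers and labeled by Boolean functions of $q$. For each $i$:

- every layer $L_r$ has gates labeled $X_i$ and $\neg X_i$;
- $L_1$ also has a gate labeled $C_i$;
- $L_2$ also has gates labeled by the four conjunctions of $X_i$ or $\neg X_i$ with $C_i$ or $\neg C_i$.

Each label in $L_1$ or $L_2$ is a conjunction of negations of labels in the preceding layer. We take the corresponding gates as its *inputs*. In $L_0$, the inputs of gate $X_i$ are the gates $X_i\wedge C_i$ and $\neg X_i\wedge\neg C_i$ of $L_2$. The inputs of gate $\neg X_i$ are the other two conjunctions.

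A gate is *active at time* $t=3q+r$ if it lies in $L_r$ and its label is true at $q$. Since $X_i(q+1)$ is the exclusive or of $X_i(q)$ and $C_i(q)$, the following holds for $t\le3\cdot2^k-2$:

$(*)$ *A gate of $L_{r+1}$ is active at time $t+1$ if and only if none of its inputs is active at time $t$.*

For a gate $w\in L_r$ with $d$ inputs, let the vector $\mathbf o_w$ put weight $\delta$ on each input and weight $b_h$ on head $a_h$, where
$$b_0+b_1+b_2+(\Lambda-1)b_h=\begin{cases}1-d\delta-\delta^2/2,&h=r+1,\\ 1-d\delta+\delta,&h\ne r+1.\end{cases}\tag{6}$$
This system is nonsingular. At $\delta=0$ its solution is $b_0=b_1=b_2=\theta$. We can therefore fix $\delta>0$ so small that every $\mathbf o_w$ is nonnegative and has total weight less than one.

**The loops.** Loop $r$ consists of the head $a=a_r$ and $k+1$ further states $u_0,\dots,u_k$, whose index $r$ we suppress.

The table lists all actions, with a parameter $\eta\in(0,1)$ to be chosen. In the probe action of $u_i$ in loop $r$, the gate $w$ is the gate $\neg X_i$ of $L_r$.

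| State | Action | Cost | Transition vector |
|---|---|---|---|
| gate $w$ | reset | $0$ | $2\mathbf f$ |
| gate $w$ | off | $0$ | $\mathbf f$ |
| gate $w$ | on | $0$ | $\mathbf o_w$ |
| every loop state | reset | $0$ | $\mathbf f$ |
| $a_r$ | close | $\theta^r$ | $[u_0]$ |
| $u_i,\ i<k$ | fast | $0$ | $\rho_i[u_{i+1}]+(1-\rho_i)[a]$ |
| $u_i,\ i<k$ | probe | $0$ | $(1-\eta)\big(\rho_i[u_{i+1}]+(1-\rho_i)[a]\big)+\eta\,\mathbf o_w$ |
| $u_i,\ i<k$ | slow | $0$ | $(1-\eta^2)[u_i]+\eta^2(1-\eta)[u_{i+1}]$ |
| $u_k$ | leak | $0$ | $\frac12[a]$ |

Only the close and fast actions have rate one, and each moves toward $u_k$ with positive probability. Hence every policy is transient.

**The policies.** We name three configurations of a loop.

- It is *idle* if all its states use reset.
- It is *armed with $q$* if $a$ uses reset, $u_k$ uses leak, and each other $u_i$ uses slow when $X_i(q)=1$ and probe when $X_i(q)=0$.
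- It is *closed with $q$* if $a$ uses close, $u_k$ uses leak, and each other $u_i$ uses slow when $X_i(q)=1$ and fast when $X_i(q)=0$.

For $1\le t=3q+r\le3\cdot2^k-1$, define $\pi^t$ as follows. The gates active at time $t$ use on, and all other gates use off. Loop $r+1$ is idle, loop $r$ is armed with $q$, and loop $r-1$ is closed with $\lfloor(t-1)/3\rfloor$.

### 5.2 The Iterations

**Lemma 5.1** *For all sufficiently small $\eta>0$ and all $1\le t\le3\cdot2^k-2$, the action of $\pi^{t+1}$ in each state is the unique action of least reduced cost under $\pi^t$.*

*Proof.* There are finitely many $t$, so it suffices to fix $t=3q+r$ and let $\eta\to0$. Define
$$\lambda_i(q)=\frac12\prod_{i\le l<k,\ X_l(q)=0}\rho_l\ \in\Big(0,\frac12\Big]\qquad(0\le i\le k).$$
Then $\lambda_0(q)=\frac12\theta^{3(2^k-1-q)}$. With $B=2\theta^{-3(2^k-1)}$, this gives
$$\theta^r/\lambda_0(q)=B\theta^{3q+r}.\tag{7}$$

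We first compute the values of the heads. In the closed loop, write $y_{u_i}=(1-\ell_i)y_a$. Then $\ell_k=1/2$. A fast action gives $\ell_i=\rho_i\ell_{i+1}$, and a slow action gives $\ell_i=\eta+(1-\eta)\ell_{i+1}$. Hence $\ell_i\to\lambda_i(\lfloor(t-1)/3\rfloor)$. The value of its head is the cost of close divided by $\ell_0$, which tends to $B\theta^{t-1}$ by (7).

The other two heads have the common value $\varphi=\mathbf f^T\mathbf y=\theta(y_{a_{r-1}}+2\varphi)$. Therefore
$$y_{a_{r-1}}=\Lambda\varphi,\qquad\varphi\to B\theta^{t-1}/\Lambda.\tag{8}$$

Put $\hat{\mathbf y}=\mathbf y/\varphi$ and $Q(j)=(c_j+\mathbf p_j^T\mathbf y)/\varphi$. Within a state, minimizing the reduced cost is the same as minimizing $Q$. Every off action and every reset action of a loop has $Q=1$. The reset action of a gate has $Q=2$.

*The gates.* Gates that are off have $\hat y=1$. The inputs of a gate outside $L_{r+1}$ lie outside $L_r$, so they are all off. By (6) and (8),
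$$\mathbf o_w^T\hat{\mathbf y}=1+\delta\qquad(w\notin L_{r+1}).\tag{9}$$
In particular, active gates have $\hat y=1+\delta$. If $w\in L_{r+1}$ has $\nu$ active inputs, the first case of (6) gives
$$\mathbf o_w^T\hat{\mathbf y}=1+\delta^2\big(\nu-\tfrac12\big).\tag{10}$$
By $(*)$, on is the unique best action at the gates active at time $t+1$, and off is the unique best action at all other gates.

*The idle loop becomes armed.* All its states have $\hat y=1$. At the head $Q(\text{close})>1$, so reset is best. At $u_k$ we have $Q(\text{leak})=1/2$, so leak is best. At $u_i$ with $i<k$, equation (10) gives
$$Q(\text{fast})=1,\qquad Q(\text{slow})=1-\eta^3,\qquad Q(\text{probe})=1+\eta\delta^2\big(\nu-\tfrac12\big).$$
By $(*)$, $\nu=0$ exactly when $X_i(\lfloor(t+1)/3\rfloor)=0$. For $\eta^2<\delta^2/2$, the unique best action is probe in that case and slow otherwise.

*The armed loop becomes closed.* Its head has $\hat y_a=1$. Write $\hat y_{u_i}=1-\mu_i$, so that $\mu_k=1/2$. A slow action gives $\mu_i=\eta+(1-\eta)\mu_{i+1}$. By (9), a probe action gives $\mu_i=(1-\eta)\rho_i\mu_{i+1}-\eta\delta$. Thus $\mu_i\to\lambda_i(q)$, and $0<\mu_i<1$ for small $\eta$.

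At $u_k$, leak remains best. At $u_i$ with $i<k$, let $F=Q(\text{fast})=1-\rho_i\mu_{i+1}<1$. Then
$$Q(\text{probe})=(1-\eta)F+\eta(1+\delta)>F+\eta\delta,$$
so fast beats both reset and probe. If $u_i$ currently uses slow, then
$$Q(\text{slow})=\hat y_{u_i}=(1-\eta)(1-\mu_{i+1})<F,$$
and slow is best. If $u_i$ currently uses probe, then $\hat y_{u_i}=Q(\text{probe})$. For $\eta<\delta$,
$$Q(\text{slow})\ge(1-\eta^2)\hat y_{u_i}>F+\eta\delta-\eta^2>F,$$
and fast is best. At the head, (7) and (8) give
$$Q(\text{close})=\frac{\theta^r}{\varphi}+1-\mu_0\ \longrightarrow\ 1-(1-\theta\Lambda)\lambda_0(q)=1-2\theta\lambda_0(q)<1,$$
so close is best.

*The closed loop becomes idle.* Its normalized values are $\Lambda$ and $\Lambda(1-\ell_i)$. For small $\eta$ they all exceed $2$, because $\Lambda>4$. Every action of this loop other than reset puts weight at least $1/2$ on the loop, so it has $Q>1$. Thus reset is the unique best action in each of its states. □

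This leads to our second main result.

**Theorem 5.1** *For every $\gamma\in(0,1)$ and $k\ge1$, there is an MDP with $14k+7$ states and at most four actions per state such that:*

(i) *the optimal policy is unique, and each of its actions has rate $\gamma$;*

(ii) *all other actions have a common rate $\beta<1$;*

(iii) *Howard's policy-iteration method takes at least $3\cdot2^k-2$ iterations from some initial policy.*

*Proof.* Fix $\eta$ as in Lemma 5.1. Add a sink whose only action, also called reset, is a zero-cost self-loop of rate $\gamma$. By adding weight on the sink, raise the rate of each reset action to $\gamma$ and the rate of every other action to one. The sink has value zero, so no value or reduced cost changes.

Next, for each action other than reset, multiply its transition vector by $\beta<1$ and add $1-\beta$ to its cost. The values of a transient policy depend continuously on the data. Hence the finitely many strict inequalities of Lemma 5.1 persist for $\beta$ close to one, and the method started at $\pi^1$ visits every $\pi^t$.

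The all-reset policy has value zero. Every other policy contains an action of positive cost, and no cost is negative. So the all-reset policy is the unique optimum. □

The data can be chosen rational when $\gamma$ is rational. They have exponentially many digits, which is unavoidable by Lemma 4.1(ii). On the same instances, with $\gamma$ fixed, the simplex method takes $O(k^3)$ iterations, and policy iteration with threshold $(1-\gamma)/2$ takes $O(k^2)$.

## 6. Extensions and Remarks

Theorem 4.2 also applies to an ordinary discounted MDP whose rate is arbitrarily close to one. Suppose that an optimal policy reaches an absorbing state, meaning a state whose only action is a self-loop, in at most $T$ expected steps from every state. Delete the absorbing states and include their known values in the costs. The reduced costs are unchanged, so the theorem gives a bound independent of the discount rate.

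A bound on the spectral radius of one optimal policy is also enough.

**Corollary 6.1** *If $P_{\pi^*}$ has spectral radius at most $\gamma<1$, the simplex method takes $O\big(\frac{m^3n}{1-\gamma}\log\frac{2m}{1-\gamma}\big)$ iterations. In particular, it is strongly polynomial on all MDPs that have an acyclic optimal policy.*

*Proof.* A diagonal entry of a nonnegative matrix is at most its spectral radius. Applying this to the powers of $P_{\pi^*}$ gives $(N_{\pi^*})_{ii}\le1/(1-\gamma)$. The entry $(N_{\pi^*})_{i'i}$ equals $(N_{\pi^*})_{ii}$ times the probability of reaching $i$ from $i'$. So we may take $T=m/(1-\gamma)$. An acyclic policy has spectral radius zero. □

Section 5 of [19] assumes such a spectral bound for every feasible basis, and uses the estimate $\|A_\pi^{-1}\mathbf e\|_1\le m/(1-\gamma)$. The spectral radius alone does not give that estimate: for a path on $m$ states, the radius is zero and the norm is $m(m+1)/2$. For substochastic matrices, Corollary 6.1 recovers the strong polynomiality of the simplex method stated there, with a larger bound and a weaker hypothesis.

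Next, consider a turn-based stochastic game in which every policy is transient. Each state belongs to a minimizer or a maximizer. As in the strategy iteration of [9], the maximizer always plays a best reply. The minimizer takes $\alpha$-steps, with gains computed over its own states.

**Corollary 6.2** *Suppose that one optimal strategy of the minimizer has lifetime at most $T$ against every strategy of the maximizer. For $\alpha>0$, the number of steps of the minimizer is at most (5).*

*Proof.* Let $\mathbf y^*$ be the value of the game and $\mathbf s^*=\mathbf c-A^T\mathbf y^*$. This slack is nonnegative on the minimizer's actions, nonpositive on the maximizer's, and zero on optimal strategies. Because the maximizer plays a best reply, $\mathbf g^t\ge\mathbf 0$ and $\bar c^{\,t}_j\le0$ for all its actions. By (3), the inequalities of Lemma 3.3 still hold.

Let $\pi'$ combine the given optimal strategy with the maximizer's current reply. Then
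$$A_{\pi'}^T\mathbf g^t=\mathbf s^*_{\pi'}-\bar{\mathbf c}^{\,t}_{\pi'}\le\Delta^t\mathbf e,$$
so $\Delta^t\ge G^t/T$, and Lemma 4.1(i) holds.

Let $S_t$ and $\sigma_t$ refer to the minimizer's states and actions only. In Lemma 4.2, the entries $r^l_i$ at the maximizer's states are nonnegative, which suffices for the proof.

In (4), use the equation $v_i=\max_{j\in\mathcal A_i}(s^*_j+\mathbf p_j^T\mathbf v)$ at the maximizer's states. Then $\mathbf v$ is the optimal value of a transient maximization problem stopped on $S_t$. It is nonnegative because the maximizer can use actions of zero slack. The vector $\mathbf g^t$ solves the same equations outside $S_t$ and is nonnegative on $S_t$, so $\mathbf v\le\mathbf g^t$. Also $A_{\pi^t}^T(\mathbf g^t-\mathbf v)\le\mathbf 0$ outside $S_t$, so the upper bound of Lemma 4.3 follows as before.

Finally, every action $j$ of the minimizer in $\pi^t$ has $s^*_j\le G^t$. Hence Theorem 4.1 and the count of blocks apply to the minimizer's states and actions. □

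The exponential growth allowed by Lemma 4.2 does occur. Give each state $i$ a stopping action of cost $4^{-i}$ and a zero-cost self-loop of rate $0.9$. For $i<m$, add a zero-cost action with transition vector $\frac12[1]+\frac12[i+1]$. The self-loops are optimal, so we may take $T=10$. Started from the stopping actions, the simplex method enters the added actions in the order $i=1,\dots,m-1$. At its turn, each has gain $\frac38\cdot4^{-i}$, while no other action gains more than $\frac1{10}\cdot4^{-i}$. The resulting policy has lifetime at least $2^{m-1}$. Thus Theorem 4.2 cannot be proved by showing that the method visits only short-lived policies.

Two questions remain open. Is the extra factor $m$ in Theorem 4.2, compared with the bound of [16], necessary? And is the greatest-improvement rule, which also converges geometrically but may enter actions with tiny reduced costs, strongly polynomial for fixed $T$?
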